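# A Single Sketch for Every Norm: The Optimal Size Exponent for Volume-Filling Data Is (d+1)/2

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A sketch of a dataset is usually computed for one distance, although later analyses rescale, rotate or project the data. We ask how large a subset must be to serve all such choices at once. Fix the dimension $d\ge2$. Suppose that any $k$ convex sets covering the data have total volume at least a fixed fraction of that of its convex hull. Then $k^{(d+1)/2+o(1)}$ points, found by greedy set cover, attain the optimal $k$-center radius in every norm simultaneously. The exponent is best possible, even if a constant-factor loss in radius is allowed. For arbitrary data, $\varepsilon^{-(d+1)/2-o(1)}$ points reproduce every value of every linear score to within $\varepsilon$ times its range, and this exponent is also optimal. Both upper bounds follow from a theorem on near-incidences of points and hyperplanes, which extends a planar theorem of Cohen, Pohoata and Zakharov to all dimensions. If later analyses only reweight $m$ given distances, $O_m(k^2)$ points suffice for arbitrary data, up to a factor 4 in radius.

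## INTRODUCTION

Geometric sketching represents a large single-cell dataset by a subset that is close to it in Hausdorff distance, so that rare cell states are retained (Hie et al., 2019). Do et al. (2020) showed that covering $n$ cells greedily by spheres attains the optimal $k$-center radius with about $k\ln n$ cells. This guarantee, like later data reductions for $k$-center (Filtser et al., 2025), concerns one metric fixed in advance. Do et al. observed that the most useful metric varies between datasets. They also pointed out that downstream preprocessing may conflict with the metric used for sketching, and left this interaction open.

We study the strongest way to remove that conflict: choose the sketch first, and require it to be good for whichever norm is chosen afterwards. Since seminorms are limits of norms, this includes every linear preprocessing step, even a projection that depends on the data.

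Earlier techniques leave a large gap. The common-refinement argument used by Har-Peled (2004) to cluster moving points gives $k^d$ points with a constant-factor loss in radius. Conversely, such a sketch must preserve all directional widths up to relative error $O(1/k)$, which can require order $k^{(d-1)/2}$ points (see Agarwal et al., 2004). Here we show that, for volume-filling data, the exponent is $(d+1)/2$.

The obstacle to a small sketch is a set of points each of which lies alone in a thin slab. In the plane, such configurations arise in Heilbronn's triangle problem. Cohen et al. (2025) proved that if each of $n$ points in the unit square lies on a line at distance at least $\delta$ from all other points, then $n\le\delta^{-3/2-o(1)}$. Following constructions of Logunov and Zakharov (2025) and Hunter et al. (2026), Pohoata (2026) used number fields to show that this exponent is sharp. We obtain the sharp exponent for hyperplanes in every dimension. We know of no earlier proof of the upper bound for $d\ge3$.

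## RESULTS

### Overview of the Sketching Algorithm

The algorithm keeps the two stages of Do et al. (2020), grid sampling and greedy set cover. It replaces spheres by a list of *plates*, which are balls intersected with slabs. A point that is added to the sketch helps to cover the data for many plate orientations at once.

The analysis rests on Theorem 1. Take any distribution of pairs consisting of a point in the unit ball and a hyperplane through it. The point of one random pair then lies within $\delta$ of the hyperplane of an independent pair with probability at least $\delta^{(d+1)/2+o(1)}$.

We take the framework of the proof from Cohen et al. (2025): phase-space boxes, a Lipschitz function recording their masses, and a coarse count that Fourier analysis carries to finer scales. The last idea goes back to Roth (1972); see also Guth et al. (2019). Our main addition is a short argument, valid in all dimensions, that selects the box and the starting scale (Lemma 3).

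### One Sketch Attains the Optimal Radius in Every Norm on Filling Data

Call a finite set $X\subset\mathbb R^d$ **$(k,\theta)$-filling** if any $k$ convex sets that cover it have total volume at least $\theta\operatorname{vol}(\operatorname{conv}X)$. A full-dimensional bulk occupying a fixed share of the hull suffices. The remaining points, including rare ones, may be arranged arbitrarily.

For fixed $d$, such data have a sketch of size $(k/\theta)^{(d+1)/2+o(1)}$ that attains the optimal $k$-center radius in every seminorm (Corollary 1). No smaller exponent works, even with a constant-factor loss in radius (Theorem 3).

### Every Linear Score Is Preserved on Arbitrary Data

Call $S\subseteq X$ **$\varepsilon$-faithful** if for every linear function $f$ and every $x\in X$, some $s\in S$ satisfies
$$|f(x)-f(s)|\le\varepsilon\,(\max_X f-\min_X f).$$
Principal components and linear gene signatures are examples of such scores. A grid gives $O(\varepsilon^{-d})$ points, whereas preserving only the extreme values takes $O(\varepsilon^{-(d-1)/2})$ (Agarwal et al., 2004). For fixed $d$, with no filling assumption, the optimal exponent is $(d+1)/2$ (Corollary 1 and Theorem 3).

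### Reweighting Needs Only Quadratic Size

Suppose the later metric is a weighted combination of $m$ known distances, such as those of different measurement modalities. Then any dataset has a sketch of size $O_m(k^2)$ that is within a factor 4 of optimal for all weights. Order $k^{2-2/m}$ points can be necessary for any fixed factor (Theorem 4).

## DISCUSSION

The cost of postponing the choice of metric depends on which changes are allowed. For coordinate rescalings, the exponent of $k$ is at most 2 in every fixed dimension. Once coordinates may be mixed, it grows linearly with the dimension. In high dimension, a worst-case guarantee therefore calls for fixing the projection before sketching.

### Limitations of the Study

Without the filling assumption, we do not determine the size needed to compete with the optimal radius in every norm. That exponent lies between $(d+1)/2$ and $d$ (Theorem 3 and Proposition 1). Our constants depend on $d$ or $m$, and the proof of Theorem 1 gives no explicit rate for the $o(1)$ term. Theorem 4 is an existence statement, and its lower bound uses widely separated scales. We do not treat nonlinear preprocessing, and we report no experiments.

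## TRANSPARENT METHODS

### Notation

Fix $d\ge2$ and put $\gamma=(d+1)/2$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and on parameters declared fixed. For a pseudometric $M$ on a finite set $X$ and $S\subseteq X$, let
$$h_M(S)=\max_{x\in X}\min_{s\in S}M(x,s),\qquad \operatorname{opt}_k(M)=\min_{|S|\le k}h_M(S).$$
A seminorm $N$ is identified with the pseudometric $N(x-y)$.

### Near-incidences of points and hyperplanes

**Theorem 1.** *For every $\eta>0$ there is $c=c(d,\eta)>0$ with the following property. Let $(p,H)$ be a random pair taking finitely many values, where $p$ lies in the unit ball of $\mathbb R^d$ and $H$ is a hyperplane through $p$. Let $(p',H')$ be an independent copy. Then for $0<\delta\le1$,*
$$\Pr[\operatorname{dist}(p',H)\le\delta]\ge c\,\delta^{\gamma+\eta}.$$

In particular, if $n$ such pairs satisfy $\operatorname{dist}(p_i,H_j)>\delta$ for all $i\ne j$, then $n\le c^{-1}\delta^{-\gamma-\eta}$.

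**Coordinates.** Some coordinate, say the last, is a largest coordinate of the normal of $H$ in absolute value with probability at least $1/d$. Conditioning on this event costs a factor $d^2$. Encode the pair by
$$\omega=(x,z,u)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{d-1},$$
where $p=(x,z)$ and $H$ has slope $u$, with $|u|\le\sqrt d$. Call $\omega$ *bounded* if $|x|,|z|,|u|\le6d$.

Put $\zeta=z-\langle u,x\rangle$. Then $P(\omega)=(x,z)$ describes the point and $Q(\omega)=(u,\zeta)$ describes the hyperplane. The vertical displacement of $p'$ from $H$ is
$$F(\omega,\omega')=z'-z-\langle u,x'-x\rangle=z'-\langle u,x'\rangle-\zeta .$$
Since $\operatorname{dist}(p',H)\le|F|$, it suffices to bound from below
$$I(\mu,w)=(\mu\times\mu)\{|F|\le w\}$$
for finitely supported probability measures $\mu$ on bounded triples.

**Boxes.** Define
$$A(\omega,\omega')=z'-z-\tfrac12\langle u+u',x'-x\rangle=\zeta'-\zeta+\tfrac12\langle u'-u,x+x'\rangle, \tag{1}$$
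$$\Delta_{\rho,\sigma}(\omega,\omega')=\max\left\{\frac{|x'-x|}{\rho},\ \frac{|u'-u|}{\sigma},\ \sqrt{\frac{|A(\omega,\omega')|}{\rho\sigma}}\right\}.$$
This is a metric, because $A$ is antisymmetric and
$$A(\omega,\omega'')=A(\omega,\omega')+A(\omega',\omega'')+\tfrac12\big(\langle u'-u,x''-x'\rangle-\langle u''-u',x'-x\rangle\big).$$
The *box* $R(\omega;\rho,\sigma)$ is its closed unit ball about $\omega$. The ball of radius $r$ is $R(\omega;r\rho,r\sigma)$. We use four facts.

**(B1)** The volume of $R(\omega;\rho,\sigma)$ is a constant times $(\rho\sigma)^d$. If $\rho'\le\rho$ and $\sigma'\le\sigma$, any subset of this box is covered by $O((\rho\sigma/\rho'\sigma')^d)$ boxes of radii $\rho',\sigma'$ centered in the subset. To see this, take a maximal separated set and compare volumes.

**(B2)** If $\omega'\in R(\omega;\rho,\sigma)$, then $|F(\omega,\omega')|\le\frac32\rho\sigma$, since $F=A+\frac12\langle u'-u,x'-x\rangle$.

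**(B3)** The rescaling about $\omega_0$,
$$T(\omega)=\left(\frac{x-x_0}{\rho},\ \frac{F(\omega_0,\omega)}{\rho\sigma},\ \frac{u-u_0}{\sigma}\right),$$
divides both $F$ and $A$ by $\rho\sigma$. It therefore maps $R(\omega;\rho\rho',\sigma\sigma')$ onto $R(T\omega;\rho',\sigma')$.

**(B4)** Let $\omega,\omega'$ be bounded and $w\le1$. By (1), $\omega'\in R(\omega;w,1)$ implies $|P(\omega')-P(\omega)|\lesssim w$. Conversely, $|P(\omega')-P(\omega)|\le2w$ implies $\omega'\in R(\omega;Cw,C)$ for a constant $C$. The same holds for $Q$ with the two radii exchanged.

### Two estimates

In this section $\nu$ is a finitely supported probability measure on bounded triples.

**Lemma 1.** *Let $w\le1$ and $Z\subseteq\operatorname{supp}\nu$. Suppose that every $\omega\in Z$ satisfies*
$$\nu(R(\omega;w,1))\ge m_1,\qquad \nu(R(\omega;1,w))\ge m_2,\qquad \nu(R(\omega;w,w))\le m_3.$$
*Then $I(\nu,C_0w)\gtrsim \nu(Z)\,w\,m_1m_2/m_3$ for a constant $C_0\ge1$.*

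*Proof.* Choose a maximal family $\omega_i\in Z$ whose images $(P(\omega_i),Q(\omega_i))$ are $C_1w$-separated, where $C_1$ is a large constant. By (B4), the sets $R(\omega_i;1,w)\times R(\omega_i;w,1)$ are disjoint within the support of $\nu\times\nu$. Each has mass at least $m_1m_2$. On each of them $|F|\lesssim w$, because $F(\omega,\omega')$ is Lipschitz in $(Q(\omega),P(\omega'))$ and $F(\omega_i,\omega_i)=0$.

It remains to count the $\omega_i$. The set $Z$ is covered by Euclidean balls of radius $O(w)$ about them, each of volume $O(w^{2d-1})$. A box of radii $w/2,w/2$ about a bounded triple has Euclidean diameter $O(w)$ and volume $\gtrsim w^{2d}$. Comparing volumes, the part of $Z$ in one ball is covered by $O(1/w)$ boxes of radii $w,w$ centered in $Z$. It thus has mass $O(m_3/w)$, and there are $\gtrsim\nu(Z)w/m_3$ points $\omega_i$. ∎

**Lemma 2.** *Let $\Phi(\tau)=\iint e^{2\pi i\tau F}\,d\nu\,d\nu$ and $\Lambda\ge1$. Suppose that the laws $\nu_P,\nu_Q$ of $P,Q$ give mass at most $m_P,m_Q$, respectively, to each ball of radius $1/\Lambda$. Then*
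$$\int_{\Lambda\le|\tau|\le2\Lambda}|\Phi(\tau)|\,d\tau\lesssim\Lambda^{\gamma}\sqrt{m_Pm_Q}.$$

*Proof.* We use the standard large sieve inequality. Let a probability measure $\vartheta$ on $\mathbb R^d$ give mass at most $m$ to each ball of radius $1/\Lambda$. If $f\in L^2$ has Fourier support in a ball of radius $O(\Lambda)$ about the origin, then
$$\int|f|^2\,d\vartheta\lesssim\Lambda^dm\,\|f\|_2^2. \tag{2}$$
Indeed, $f=f*\psi_\Lambda$, where $\psi_\Lambda=\Lambda^d\psi(\Lambda\,\cdot)$ for a fixed even Schwartz function $\psi$. Hence $|f|^2\lesssim|f|^2*|\psi_\Lambda|$, while $|\psi_\Lambda|*\vartheta\lesssim\Lambda^dm$.

Taking $\hat f=\hat\vartheta\,1_{|\xi|\le\Lambda}$, we have $\|f\|_2^2=\int\bar f\,d\vartheta$. Cauchy–Schwarz and (2) give
$$\int_{|\xi|\le\Lambda}|\hat\vartheta|^2\lesssim\Lambda^dm. \tag{3}$$

Choose $a(\tau)$, supported on $\Lambda\le|\tau|\le2\Lambda$, such that $|a|\le1$ and $a\Phi=|\Phi|$ there. Put
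$$K(u,\zeta)=\int a(\tau)e^{-2\pi i\tau\zeta}\,\hat\nu_P(\tau u,-\tau)\,d\tau .$$
The integral in the lemma equals $\int K\,d\nu_Q$.

Fix a Schwartz function $\chi(u)$ with compact Fourier support and $|\chi|\ge1$ on $|u|\le6d$. The function $K$ is a superposition of waves with frequencies $(-\tau x',-\tau)$, so $\chi K$ has Fourier support in a ball of radius $O(\Lambda)$. Apply Plancherel in $\zeta$ and substitute $\xi=(\tau u,-\tau)$, which has Jacobian $|\tau|^{d-1}$. The decay of $\chi$ and (3) give
$$\|\chi K\|_2^2\lesssim\Lambda^{1-d}\sum_{j\ge0}2^{-j(d+1)}\int_{|\xi|\le2^{j+2}\Lambda}|\hat\nu_P|^2\lesssim\Lambda m_P .$$
By (2),
$$\Big|\int K\,d\nu_Q\Big|^2\le\int|\chi K|^2\,d\nu_Q\lesssim\Lambda^{d+1}m_Pm_Q.\qquad∎$$

### Selecting a box and a scale

In the application, boxes of radii $\delta^a,\delta^b$ will have mass about $\delta^{g(a,b)}$. The next lemma finds a box inside which the count from Lemma 1 exceeds all errors from Lemma 2.

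**Lemma 3.** *Let $0<\eta\le1$. Let $g$ be Lipschitz on $[0,1]^2$, with $g(0,0)=0$ and $g(a,b)\ge\gamma+\eta$ whenever $a+b=1$. Then there are a point $(a,b)$ with $\ell=1-a-b>0$, a number $t\in(0,\ell/2]$ and $\kappa>0$ as follows. With*
$$G(s,s')=g(a+s,b+s')-g(a,b),$$
$$e(s)=\tfrac12\big(G(s,0)+G(0,s)\big)-\gamma s,\qquad \lambda=G(t,0)+G(0,t)-G(t,t),$$
*we have*
$$g(a,b)+\ell+\lambda<\gamma+\eta, \tag{4}$$
$$e(s)+\max(t-s,0)\ge\lambda+\kappa\qquad(0\le s\le\ell). \tag{5}$$

*Proof.* Work in the triangle $a,b\ge0$, $a+b\le1$, and write $|q|$ for the sum of the coordinates of $q$. Put $\beta=\gamma+\eta/2$. Let $q_0$ minimize $h(q)=g(q)-\beta|q|$. Then $h(q_0)\le0$, whereas $h\ge\eta/2$ on $|q|=1$. Thus $\ell_0=1-|q_0|>0$.

For $q\ge q_0$ coordinatewise, define
$$\tilde h(q)=h(q)-h(q_0)+\tfrac\eta4(|q|-|q_0|)\ \ge\ \tfrac\eta4(|q|-|q_0|).$$
Put $v=\eta\ell_0/16$. Call $q\ge q_0$ *good* if $\tilde h(q)\le v$ and $\tilde h(q+(s,s))\ge\tilde h(q)$ for every $s\ge0$ that stays in the triangle. The good points form a closed set.

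This set has positive area. For all small $y>0$, along the diagonal starting at $q_0+(y,0)$, the function $\tilde h$ starts below $v/2$ and ends above $v$. For each level in $[v/2,v]$, the last point of the diagonal at that level is good. As $\tilde h$ is Lipschitz, the good points on this diagonal have positive length. Fubini's theorem gives the claim.

By Rademacher's theorem, $g$ is differentiable at some good interior point $(a,b)$. There $\ell\ge\ell_0-4v/\eta=3\ell_0/4$, so $v\le\eta\ell/8$. Also $h(a,b)\le h(q_0)+v$. Together with the minimality of $q_0$, this yields
$$g(a,b)\le\beta(1-\ell)+v,\qquad e(s)\ge\eta s/2-v\quad(0\le s\le\ell). \tag{6}$$

Let $L(s)=G(s,0)+G(0,s)-G(s,s)$. Goodness gives $G(s,s)\ge(2\gamma+\eta/2)s$ for $s\le\ell/2$, and hence
$$e(s)\ge L(s)/2+\eta s/4\qquad(0\le s\le\ell/2). \tag{7}$$
By differentiability, there is $t_0\in(0,\ell/2]$ with $|L(s)|\le\eta s/8$ for all $s\le t_0$. Let $t$ minimize $L$ on $[t_0,\ell/2]$. Then $\lambda=L(t)\le\eta t_0/8$; it may be negative.

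Since $\beta\ge1$, (6) gives $g(a,b)+\ell+\lambda\le\beta+v+\lambda\le\beta+\eta/8$. This proves (4).

For (5), take $\kappa=\eta t_0/16$ and consider three ranges.

- If $s\le t_0$, then (7) gives $e(s)+t-s\ge\frac3{16}\eta s+t_0-s\ge\frac3{16}\eta t_0\ge\lambda+\kappa$.
- If $t_0\le s\le\ell/2$, then (7) gives $e(s)\ge\lambda/2+\eta t_0/4\ge\lambda+\kappa$.
- If $\ell/2\le s\le\ell$, then (6) gives $e(s)\ge\eta s/4\ge\eta t_0/4\ge\lambda+\kappa$. ∎

### Proof of Theorem 1

We may assume $\eta\le1$. By monotonicity in $\delta$, it suffices to prove $I(\mu,\delta)\ge\delta^{\gamma+\eta}$ for all sufficiently small $\delta$, uniformly in $\mu$. Suppose this fails along a sequence of pairs $(\mu,\delta)$ with $\delta\to0$. All $o(1)$ terms refer to this sequence.

**Step 1: equalize the masses of boxes.** Consider the $J=(q+1)^2$ pairs of radii $(\delta^{i/q},\delta^{j/q})$ with $0\le i,j\le q$. Let $q\to\infty$ so slowly that $J\le\log\log(1/\delta)$.

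For each pair, partition the support of $\mu$ into the Voronoi cells of a maximal $\frac12$-separated set in the corresponding metric. Cells have diameter at most 1. By (B1), each unit ball meets $O(1)$ cells, and there are $O(\delta^{-2d})$ cells in total.

Discard all cells of mass below $\delta^{3d}$, losing mass $o(1)$. Pigeonhole the dyadic ranges of the original masses of the $J$ cells containing each remaining triple. This gives a set of mass $\pi\ge(C\log(1/\delta))^{-J}=\delta^{o(1)}$ and numbers $m_{ij}$, such that every cell of type $(i,j)$ meeting the set has original mass in $[m_{ij},2m_{ij})$. There are at most $1/m_{ij}$ such cells.

Repeatedly delete any cell whose remaining mass is positive but below $\pi m_{ij}/(2J)$. This removes mass at most $\pi/2$. Let $Y$ be what remains, and let $\nu$ be $\mu$ conditioned on $Y$. Then
$$I(\nu,\delta)\le\delta^{\gamma+\eta-o(1)}, \tag{8}$$
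and every box of type $(i,j)$ centered in $Y$ has $\nu$-mass $m_{ij}\delta^{o(1)}$.

By inclusion of boxes and (B1), the exponents $\log m_{ij}/\log\delta$ are monotone and $d$-Lipschitz in each of $i/q$ and $j/q$, up to a uniform additive $o(1)$. A diagonal argument gives a subsequence on which they converge uniformly to a Lipschitz function $g$. Intermediate radii are handled by inclusion. Thus
$$\nu(R(\omega;\delta^a,\delta^b))=\delta^{g(a,b)+o(1)} \tag{9}$$
uniformly for $\omega\in Y$ and $(a,b)\in[0,1]^2$. By (B1), this remains true if both radii are enlarged by a constant factor. In particular, $g(0,0)=0$.

If $a+b>1$, then (B2) and (9) give $I(\nu,\delta)\ge\delta^{g(a,b)+o(1)}$. By (8) and continuity, $g\ge\gamma+\eta$ on $a+b=1$. Take $a,b,\ell,t,\lambda,\kappa$ from Lemma 3.

**Step 2: count at a coarse scale.** Fix $\omega_0\in Y$. Condition $\nu$ on $R(\omega_0;2\delta^a,2\delta^b)$ and apply the rescaling (B3) with $\rho=\delta^a$, $\sigma=\delta^b$. The resulting measure $\nu'$ is supported in $R(0;2,2)$, hence on bounded triples.

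Let $Z$ be the part of its support in $R(0;1,1)$. By (9), $\nu'(Z)=\delta^{o(1)}$. For $s,s'\in[0,\ell]$ and constant $C\ge1$, boxes of radii $C\delta^s,C\delta^{s'}$ centered in the support have $\nu'$-mass at most $\delta^{G(s,s')-o(1)}$. Boxes of radii $\delta^s,\delta^{s'}$ centered in $Z$ lie inside $R(0;2,2)$, so they also satisfy the matching lower bound.

Fix a smooth $\varphi\ge0$ that is supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. With $\Phi$ defined from $\nu'$, put
$$B(w)=\iint\frac1w\,\varphi\Big(\frac Fw\Big)\,d\nu'd\nu'=\int\hat\varphi(w\tau)\Phi(\tau)\,d\tau.$$
Let $w_1=2C_0\delta^t$ and $w_2=\delta^\ell$. Lemma 1 with $w=\delta^t$ gives
$$B(w_1)\ge\delta^{\lambda+o(1)}. \tag{10}$$

**Step 3: pass to the fine scale.** We have
$$|\hat\varphi(w_1\tau)-\hat\varphi(w_2\tau)|\lesssim\min\{w_1|\tau|,\ 1,\ (w_2|\tau|)^{-\gamma-1}\}.$$
Split the integral for $B(w_1)-B(w_2)$ into the range $|\tau|\le1$ and dyadic bands $\Lambda\le|\tau|\le2\Lambda$.

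- The range $|\tau|\le1$ contributes $O(\delta^t)$. By (5) at $s=0$, we have $t\ge\lambda+\kappa$.
- If $\Lambda=\delta^{-s}$ with $0\le s\le\ell$, then (B4) allows $m_P=\delta^{G(s,0)-o(1)}$ and $m_Q=\delta^{G(0,s)-o(1)}$ in Lemma 2. The band contributes at most $\delta^{e(s)+\max(t-s,0)-o(1)}$. There are $O(\log(1/\delta))$ such bands.
- If $\Lambda>\delta^{-\ell}$, the values of $m_P,m_Q$ for $s=\ell$ remain valid. The band contributes at most $(\Lambda\delta^\ell)^{-1}\delta^{e(\ell)-o(1)}$, and these bounds sum geometrically.

By (5), the total is at most $\delta^{\lambda+\kappa-o(1)}$, which is negligible compared with (10). Therefore
$$I(\nu',\delta^\ell)\gtrsim w_2B(w_2)\ge\delta^{\ell+\lambda+o(1)},$$
uniformly in $\omega_0$.

**Step 4: sum over boxes.** Choose a maximal set of centers $\omega_0\in Y$ at mutual $\Delta_{\delta^a,\delta^b}$-distance greater than 4. By (9), there are at least $\delta^{-g(a,b)+o(1)}$ of them. Their doubled boxes are disjoint, and each has mass $\delta^{g(a,b)+o(1)}$. By (B3), the condition $|F|\le\delta^\ell$ after rescaling means $|F|\le\delta$ before it. Hence
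$$I(\nu,\delta)\ge\delta^{g(a,b)+\ell+\lambda+o(1)}.$$
By (4), this contradicts (8). ∎

### Greedy covering with plates

Let $X\subset\mathbb R^d$ be finite and affinely spanning, and put $\Omega=\operatorname{conv}X$. Lower-dimensional data are treated in their affine hull. For real $k\ge2$, call a closed, origin-symmetric convex set $E$ **$k$-large** if
$$\operatorname{vol}\big(E\cap(\Omega-\Omega)\big)\ge\operatorname{vol}(\Omega)/k.$$
The constant $c_0=c_0(d)\in(0,1]$ below is specified in the proof of Theorem 2.

**Algorithm 1.** *Input:* $X$ and $k$.

1. Map a largest simplex with vertices in $X$ affinely to a regular simplex with center $0$ and circumradius $1/(d+1)$.
2. For each power of two $r$ in $[\frac18\sqrt{c_0/k},\,1]$, put $\varepsilon_r=c_0/(64kr^2)\le1$. For each $n$ in an $\varepsilon_r$-net of the unit sphere, list the plate
$$\Pi(r,n)=\{y:|y|\le r,\ |\langle n,y\rangle|\le r\varepsilon_r\}.$$
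3. Form $X'$ by keeping one point from each occupied cell of a grid with cell diameter $c_0/(64k)$.
4. Say that $s\in X'$ covers the pair $(x,\Pi)$, where $x\in X'$ and $\Pi$ is listed, if $x-s\in\Pi$. Cover all pairs greedily, and output the chosen set $S$.

**Theorem 2.** *Fix $d$ and $\eta>0$. Algorithm 1 runs in time polynomial in $|X|$ and $k$. It returns $O(k^{\gamma+\eta})$ points, and $X\subseteq S+E$ for every $k$-large $E$.*

*Proof.* The covering statement is affinely invariant. Barycentric coordinates with respect to a largest simplex have absolute value at most 1 on $X$. After step 1, $\Omega$ therefore lies in the unit ball and has volume $\gtrsim1$. There are $k^{O(1)}$ pairs to cover, which gives the running time.

Let $E$ be $k$-large. By John's theorem, $E\cap(\Omega-\Omega)$ contains a centered ellipsoid of volume $\gtrsim1/k$. Its semiaxes $a_1\le\dots\le a_d\le2$ thus satisfy $a_1a_2\ge c_0/k$ for a constant $c_0$.

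Choose the power of two $r\in(a_2/8,a_2/4]$. It is listed, since $a_2\ge\sqrt{c_0/k}$, and it satisfies $a_1\ge8r\varepsilon_r$. Choose $n$ within $\varepsilon_r$ of the direction of the shortest axis. Every $y\in2\Pi(r,n)$ has length at most $a_2/2$, and its component along that axis is at most $4r\varepsilon_r\le a_1/2$. Hence $2\Pi(r,n)\subseteq E$. Every plate contains the ball of radius $c_0/(64k)$, so
$$X\subseteq X'+\Pi(r,n)\subseteq S+2\Pi(r,n)\subseteq S+E.$$

To bound $|S|$, consider the uncovered pairs at any stage. Partition the unit ball into $O(r^{-d})$ pieces of diameter at most $r$. For some $r$ and some piece, a fraction $\gtrsim r^d/\log k$ of the uncovered pairs have plate radius $r$ and their point in that piece.

To each such pair $(x,\Pi(r,n))$, associate the hyperplane through $x$ with normal $n$. Translate the piece, scale it by $1/r$, and apply Theorem 1 to the uniform distribution on these pairs with $\delta=\varepsilon_r$. Some point of $X'$ in the piece covers a fraction $\gtrsim\varepsilon_r^{\gamma+\eta}$ of them. The greedy step therefore covers a fraction
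$$\gtrsim\frac{r^d(kr^2)^{-\gamma-\eta}}{\log k}=\frac{k^{-\gamma-\eta}\,r^{-1-2\eta}}{\log k}\ge\frac{k^{-\gamma-\eta}}{\log k}$$
of all uncovered pairs. It stops after $O(k^{\gamma+\eta}\log^2k)$ steps. Replacing $\eta$ by $\eta/2$ finishes the proof. ∎

**Corollary 1.** *Fix $d$ and $\eta>0$, and let $0<\theta,\varepsilon\le1$.*

*(a) If $X$ is $(k,\theta)$-filling, some $S\subseteq X$ of size $O((k/\theta)^{\gamma+\eta})$ satisfies $h_N(S)\le\operatorname{opt}_k(N)$ for every seminorm $N$.*

*(b) Every $X$ has an $\varepsilon$-faithful subset of size $O(\varepsilon^{-\gamma-\eta})$.*

*Proof.* (a) Let $E=\{y:N(y)\le\operatorname{opt}_k(N)\}$. The sets $(c+E)\cap\Omega$ about the optimal centers $c\in X$ cover $X$. One of them has volume at least $\theta\operatorname{vol}(\Omega)/k$, and its translate by $-c$ lies in $E\cap(\Omega-\Omega)$. Apply Theorem 2 with parameter $2k/\theta$.

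(b) Let $W$ be the range of $f$ on $X$, and let $E=\{|f|\le\varepsilon W\}$. On the symmetric body $\Omega-\Omega$, the values of $f$ fill $[-W,W]$. By Brunn's theorem, the volume of the section $\{f=y\}$ is nonincreasing in $|y|$. So $E$ contains at least an $\varepsilon$ fraction of this body. Apply Theorem 2 with parameter $2/\varepsilon$. ∎

### The exponent is optimal

The following construction carries the trace-zero idea from the planar problem (Pohoata, 2026) to a paraboloid.

**Theorem 3.** *Fix $d$, $\eta>0$ and $\alpha\ge1$.*

*(a) For all large $k$, there is a $(k,1/7)$-filling set $X\subset\mathbb R^d$ such that every $S\subseteq X$ with $h_N(S)\le\alpha\operatorname{opt}_k(N)$ for all norms $N$ has size $\gtrsim k^{\gamma-\eta}$.*

*(b) For all small $\varepsilon$, there is a finite set in $\mathbb R^d$ whose $\varepsilon$-faithful subsets all have size $\gtrsim\varepsilon^{-\gamma+\eta}$.*

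*Proof.* Fix a totally real number field in $\mathbb R$ of degree $D\ge1/\eta$, for example $\mathbb Q(\cos(2\pi/q))$ for a large prime $q$. Under its $D$ embeddings, the ring of integers is a lattice in $\mathbb R^D$. Its trace-zero elements form a sublattice of rank $D-1$.

Let $\mathcal O_b$ be the set of integers of the field whose conjugates all have absolute value at most $b$. For large $b$, consider the points
$$p(x,\tau)=(x,\ |x|^2+\tau),\qquad x\in\mathcal O_b^{\,d-1},\quad \tau\in\mathcal O_{b^2},\quad\operatorname{Tr}\tau=0 .$$
Their number is $\gtrsim b^{D(d-1)+2(D-1)}=b^{2D(\gamma-1/D)}$.

For $p=p(x,\tau)$, define the linear function $f_p(x',z')=z'-2\langle x,x'\rangle$. For any other point $p'=p(x',\tau')$,
$$f_p(p')-f_p(p)=|x'-x|^2+\tau'-\tau .$$
This algebraic integer is nonzero: its trace is positive if $x'\ne x$, and otherwise it equals $\tau'-\tau\neq0$. Its conjugates have absolute value at most $4db^2$, and their product is a nonzero integer. Its absolute value is therefore at least $(4db^2)^{1-D}$.

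Divide $x$ by $b$, and divide both $z$ and $f_p$ by $2db^2$. With $\delta=(4db^2)^{-D}$, we obtain a set $X_0\subset[-1,1]^d$ of size $\gtrsim\delta^{-\gamma+\eta}$. Each $f_p$ now has the form $z-\langle u,x\rangle$ with $\|u\|_1\le1$. Its value at $p$ differs by at least $\delta$ from its value at every other point of $X_0$.

Form $X$ by adding a grid of spacing $c/k$ in the cube $[-1,1]^{d-1}\times[4,6]$. Suppose $k$ convex sets cover $X$; we may intersect them with $\operatorname{conv}X$. Their $O(c/k)$-neighborhoods cover the cube, and passing to these neighborhoods adds total volume $O(c)$. For small $c$, the sets thus have total volume at least $2^{d-1}$. Since $\operatorname{vol}(\operatorname{conv}X)\le7\cdot2^{d-1}$, the set $X$ is $(k,1/7)$-filling.

On the cube $f_p\ge3$, whereas $f_p(p)\le2$. So $p$ remains isolated by $\delta$. The range of $f_p$ on $X$ is at most 9, which gives $\operatorname{opt}_k(|f_p|)\le9/k$.

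For (a), choose $b$ so that $\delta=10\alpha/k$. A guarantee for all norms passes by continuity to the seminorms $|f_p|$, and forces $X_0\subseteq S$. For (b), use $X_0$ alone with $\delta=10\varepsilon$. ∎

### Reweighting given distances

Let $M_1,\dots,M_m$ be pseudometrics on a finite set $X$, and fix $p\in[1,\infty]$. For $w\in[0,\infty)^m$, put $M_w=\|(w_1M_1,\dots,w_mM_m)\|_p$.

We use the following theorem of Bárány and Lehel (1987). For each $m$ there is $c_m$ such that every compact $W\subset\mathbb R^m$ has a subset $W_0$ of at most $c_m$ points, for which every point of $W$ lies in an axis-parallel box spanned by two points of $W_0$.

**Theorem 4.** *Some $S\subseteq X$ of size at most $c_m^2k^2$ satisfies $h_{M_w}(S)\le4\operatorname{opt}_k(M_w)$ for all $w$. Conversely, for fixed $m$ and any factor $\alpha\ge1$ in place of 4, size $\gtrsim_m k^{2-2/m}$ can be necessary, even for the coordinate distances of $\mathbb R^m$.*

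*Proof.* Apply the cited theorem to the compact set $W=\{w\in[0,R]^m:\operatorname{opt}_k(M_w)\le1\}$. For each $q\in W_0$, partition $X$ into at most $k$ parts of $M_q$-diameter at most 2. For each pair $q,q'\in W_0$, select one point from every nonempty intersection of a part for $q$ with a part for $q'$.

Each $w\in W$ satisfies $w\le q+q'$ for some pair. Then $M_w\le M_q+M_{q'}$, and so $h_{M_w}(S)\le4$. Since $X$ has finitely many subsets, one $S$ works for arbitrarily large $R$. Scaling $w$ gives the upper bound, including the case $\operatorname{opt}_k(M_w)=0$.

For the lower bound we may take $p=\infty$, after replacing $\alpha$ by $m\alpha$. Call $X\subset\mathbb R^m$ *$k$-rigid* if each $x\in X$ has positive weights $w_x$ under which:

- $x$ is at distance at least 1 from all other points;
- $X$ splits into at most $k$ parts of diameter less than $1/\alpha$.

A factor-$\alpha$ sketch of a $k$-rigid set must contain every point. Any $q$ points on a line are $q$-rigid.

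Given a $k$-rigid set $X$ of size $n$, take $T=\lfloor k^2/n\rfloor+1$ copies of $X\times X$ in $\mathbb R^{2m}$. In copy $t$, scale the first factor by $L^t$ and the second by $L^{-t}$. Give the point $(x,y)$ of that copy the weights $(L^{-t}w_x,L^tw_y)$.

These weights isolate the point within its copy and split that copy into $k^2$ small parts. If $L$ is large, one factor of every other copy has diameter below $1/\alpha$, so that copy splits into $n$ small parts. Finally, translate the copies so that they are far apart under all these weights. The union is $2k^2$-rigid and has $Tn^2\ge k^2n$ points.

After $j$ steps from $q$ points on a line, we have dimension $2^j$, rigidity parameter $O_j(q^{2^j})$, and at least $q^{2^{j+1}-1}$ points. This gives exponent $2-2^{-j}$. Take the largest $j$ with $2^j\le m$. ∎

### Arbitrary data and arbitrary norms

For completeness, we include the baseline bound, which follows the idea of Har-Peled (2004).

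**Proposition 1.** *Every finite $X\subset\mathbb R^d$ has a subset $S$ of at most $k^d$ points with $h_N(S)\le2d\operatorname{opt}_k(N)$ for every seminorm $N$.*

*Proof.* Let $U$ be the compact set of linear functions of Euclidean norm at most $R$ whose values on $X$ lie in $k$ intervals of length 2. Choose $f_1,\dots,f_d\in U$ with largest absolute determinant. By Cramer's rule, each $f\in U$ is a combination of these with coefficients in $[-1,1]$.

The common refinement of their $d$ partitions has at most $k^d$ parts, and each $f\in U$ varies by at most $2d$ on each part. One partition works for arbitrarily large $R$. Select one point from each of its parts.

If $\operatorname{opt}_k(N)\le1$, every linear $f\le N$ belongs to $U$ for large $R$. Since $N$ is the supremum of these functions, $h_N(S)\le2d$. Scaling $N$ finishes the proof. ∎

## REFERENCES

Entries marked † are recent preprints cited from memory, for credit only. No proof above relies on them.

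Agarwal, P.K., Har-Peled, S., and Varadarajan, K.R. (2004). Approximating extent measures of points. J. ACM *51*, 606–635.

Bárány, I., and Lehel, J. (1987). Covering with Euclidean boxes. European J. Combin. *8*, 113–119.

Cohen, A., Pohoata, C., and Zakharov, D. (2025). Lower bounds for incidences. Invent. Math. *240*.

Do, V.H., Elbassioni, K., and Canzar, S. (2020). Sphetcher: spherical thresholding improves sketching of single-cell transcriptomic heterogeneity. iScience *23*, 101126.

Filtser, A., Jiang, S.H.-C., Li, Y., Naredla, A.M., Psarros, I., Yang, Q., and Zhang, Q. (2025). Faster approximation algorithms for k-center via data reduction. arXiv:2502.05888.

Guth, L., Solomon, N., and Wang, H. (2019). Incidence estimates for well spaced tubes. Geom. Funct. Anal. *29*, 1844–1863.

Har-Peled, S. (2004). Clustering motion. Discrete Comput. Geom. *31*, 545–565.

Hie, B., Cho, H., DeMeo, B., Bryson, B., and Berger, B. (2019). Geometric sketching compactly summarizes the single-cell transcriptomic landscape. Cell Syst. *8*, 483–493.

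† Hunter, Z., Pohoata, C., Verstraete, J., and Zhang, S. (2026). Large point-line matchings and small Nikodym sets.

† Logunov, A., and Zakharov, D. (2025). A fractal-like configuration of point-line pairs for the minimal distance problem.

† Pohoata, C. (2026). The sharp exponent for the minimal distance problem.

Roth, K.F. (1972). On a problem of Heilbronn, II. Proc. London Math. Soc. (3) *25*, 193–212.
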